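# Approximate Equilibria for Film Release Time When Popularity Decays

Claude

*Autonomous unpublished manuscript*

## Abstract

A film keeps competing for audience long after it opens, with fading appeal. Liu, Chen, Wang and Wang prove that their film release game has a pure Nash equilibrium when every film lasts one time slot. Their data analysis, however, discounts a film's popularity by a common factor $\gamma$ per slot. We ask how stable a release schedule can be in the discounted game. We prove that a constant-factor approximate pure Nash equilibrium always exists. The constant is independent of $\gamma$, the demands, the popularity degrees, and the numbers of films and slots. No factor below 2 can be guaranteed for any $\gamma\in(0,1)$, even with identical films and constant demand. When studios own several films, a single schedule achieves the constant factor for all ownership structures.

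## 1 Introduction

A studio choosing a release date weighs seasonal demand against competition. Liu, Chen, Wang and Wang [8] model this choice as an *attraction competition game*, in which the films released in a time slot divide its audience in proportion to their popularity. If the films choose greedily in decreasing order of popularity, they reach a pure Nash equilibrium.

Real films last longer than one slot. The theory in [8] covers runs of two slots, and only for identical films. To analyze box office data, the authors let popularity decay geometrically. They count a date as a best response if a short shift gains less than a factor 1.1. They do not ask whether the game with decay has any equilibrium, exact or approximate.

Decay changes the game substantially. A small film that opens a few weeks after a blockbuster can take nearly all of its remaining audience, so the blockbuster must anticipate films far less popular than itself. It is therefore not clear that any tolerance, however large, can always be met. We show that a fixed one can.

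### 1.1 Our contribution

Throughout, the films share one decay rate $\gamma\in(0,1)$ and may choose any slot.

- We prove that a $(C+1)$-approximate pure Nash equilibrium always exists, where $C$ is an absolute constant. Demands and popularity degrees are arbitrary (Theorem 1).
- For every $\gamma$ and every $\alpha<2$, some instance with identical films and constant demand has no $\alpha$-approximate equilibrium. Two films already rule out the tolerance 1.1 when deviations are unrestricted (Theorem 2).
- The same schedule is $(C+1)$-approximate however the films are divided among studios (Theorem 3). A constant factor also holds when decay is geometric only up to a bounded factor (Theorem 4).

Our constant is very large and is not optimized. We do not determine the best factor.

### 1.2 Related work

The one-slot game is equivalent to selfish routing on parallel links, and the greedy theorem of [8] comes from Fotakis et al. [6]. Krider and Weinberg [7] study two films with exponentially decaying attraction. Belleflamme and Paolini [1] study two producers who also invest in attractiveness. Einav [5] estimates a release date game from data.

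Two general results on proportional sharing are closest to ours. Deng et al. [3] obtain $O(\log w_{\max})$-approximate equilibria in customer attraction games with integer weights up to $w_{\max}$. They allow arbitrary strategy sets, but a player's weight cannot decay. Siialov, Suzdaltsev and Zhukov [9] allow resource-dependent weights. They obtain $(1+o(1))$-approximate equilibria as the number of players grows, with fixed resources and weights in a fixed range. We know of no earlier guarantee for the game with decay that is uniform over instances.

On long horizons, our game with identical films resembles the one-way Voronoi game of Boppana et al. [2], and our lower bound uses the undercutting familiar from such location games. Cutting time greedily into pieces of prescribed value is the moving-knife idea of Dubins and Spanier [4]. Our proofs use no outside results.

## 2 Attraction Competition Model with Decay

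There are $m$ slots with demands $d_t\ge0$, not all zero. For an interval $J$ of slots, $d(J)$ is its total demand and its length $|J|$ is its number of slots.

There are $n$ films. Film $i$ has popularity degree, or *weight*, $\theta_i>0$ and chooses a slot $a_i$. Its *attraction* at slot $t$ is $\theta_i\gamma^{t-a_i}$ for $t\ge a_i$, and zero earlier. The *load* $L_t$ is the total attraction at $t$. The utility of film $i$ is
$$u_i(\mathbf a)=\sum_{t\ge a_i}d_t\,\frac{\theta_i\gamma^{t-a_i}}{L_t}.$$
The model of [8] is the case $\gamma=0$.

**Example 1.** Take two identical films, $\gamma=1/2$ and $d_t=1$. Under the greedy rule, the first film chooses slot 1. The second earns $m-O(\log m)$ by waiting about $\log_2m$ slots, which leaves the first with $O(\log m)$. The first could earn about $m/2$ by joining the second. So the greedy rule gives no constant factor.

The *entry value* of a schedule for weight $\theta$ is
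$$E(\theta)=\max_b\sum_{t\ge b}d_t\min\{1,\theta\gamma^{t-b}/L_t\},$$
where the minimum is 1 if $L_t=0$.

Entry values bound all deviations. If the films in a set $S$ change their dates, turning $\mathbf a$ into $\mathbf a'$, then
$$\sum_{i\in S}u_i(\mathbf a')\le\sum_{i\in S}\big(u_i(\mathbf a)+E(\theta_i)\big).\tag{1}$$
Indeed, let $X$ and $X'$ be the attraction of $S$ at slot $t$ before and after the change. If $X'>0$, the new share of $S$ is at most $(X+X')/(L_t+X')$. This is at most its old share plus $\min\{1,X'/L_t\}$, and the last term is subadditive in $X'$.

## 3 Approximate Nash Equilibrium

**Definition 1.** A schedule is an *$\alpha$-approximate Nash equilibrium* if no film can obtain more than $\alpha$ times its utility by changing its date.

**Theorem 1.** *There is an absolute constant $C$ such that every instance with $0<\gamma<1$ has a schedule with $E(\theta_i)\le Cu_i$ for all $i$. By (1), this schedule is a $(C+1)$-approximate Nash equilibrium.*

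The proof occupies Sections 4 and 5. We first show that approximation is necessary.

**Theorem 2.** *Let $0<\gamma<1$, $1\le\alpha<2$ and $n\ge2$, with $\alpha(\alpha-1)^{n-1}<1$. For all large $m$, the game with $n$ identical films and $d_t=1$ has no $\alpha$-approximate Nash equilibrium.*

*Proof.* Otherwise take such equilibria along a sequence $m\to\infty$ on which all $a_i/m$ converge and $u_i/m\to\mu_i$. Let $y_1<\dots<y_q$ be the distinct limit dates. Put $y_{q+1}=1$, $\ell_b=y_{b+1}-y_b$ and $\ell=\max_b\ell_b$.

A film released $\Omega(m)$ slots before another is exponentially weaker. Hence, in the limit, the films at $y_b$ share exactly $\ell_b$. We have $\ell>0$, since otherwise all $\mu_i=0$ while moving to slot 1 earns 1.

By releasing just after $y_b$, any film can earn almost $\ell_b$. Thus $\alpha\mu_i\ge\ell$ for all $i$. Since $\alpha<2$, no two films share a limit date, so $q=n$.

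The film at $y_{b+1}$ can earn almost $\ell_b+\ell_{b+1}$ by moving just after $y_b$. Hence $\ell_b\le(\alpha-1)\ell_{b+1}$. This gives $0<\ell_n\le\alpha\ell_1\le\alpha(\alpha-1)^{n-1}\ell_n$, a contradiction. ∎

## 4 Constructing the Schedule

We place films from heavy to light, and face two dangers. Lighter films may destroy the revenue of a film already placed. We prevent this by checking that they have enough room elsewhere. A heavy film may also be able to overshadow many light films by deviating. We prevent this by moving some heavy films into the stretches where it could happen.

### 4.1 Normalization

**Lemma 1.** *It suffices to prove Theorem 1, with a schedule that uses only slots of positive demand, when $\gamma=1/2$, all weights are powers of two, and*
$$\sum_{s\le t}d_s2^{s-t}\le2d_t\quad\text{whenever }d_t>0.\tag{2}$$

*Proof.* Round the weights down to powers of two. Send slot $t$ to $\lfloor t\log_2(1/\gamma)\rfloor$, adding the demands of merged slots and giving unused integers demand zero. A release in a merged slot stands for a release in its first original slot. Ratios of attraction to load change by a factor at most 8. So, on returning to the original instance, utilities fall and entry values rise by at most that factor.

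Next scan the slots from left to right. Keep the first slot of positive demand. Keep a later slot $t$ if $d_t2^t\ge2d_s2^s$, where $s$ is the last kept slot. Set all other demands to zero. This gives (2).

Take a schedule on kept slots, with entry value $E'$ for weight $\theta$, and restore the demands. Utilities do not fall. The discarded slots $t$ following a kept slot $s$ have $d_t<2d_s2^{s-t}$ and $L_t=L_s2^{s-t}$. For an entrant released at $b\le s$, they contribute at most twice what $s$ does. For the last kept $s<b$, they contribute at most $\min\{2d_s,4\theta d_s/L_s\}\le4E'$. Thus $E(\theta)\le7E'$. ∎

Scale the largest weight to 1. *Tier* $k$ consists of the $n_k$ films of weight $w_k=2^{-k}$, and $K$ is the last nonempty tier. Write
$$n[k,l]=\sum_{i=k}^ln_i,\qquad U[k,l]=\sum_{i=k}^ln_iw_i,$$
with empty sums equal to zero. Fix
$$M=32,\qquad c=2^{-11},\qquad\varepsilon=c^2,\qquad C_1=312M/c.$$
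A further constant $H\ge108$ is fixed in Lemma 10. All constants in $O(\cdot)$ and $\Omega(\cdot)$ are absolute.

### 4.2 Room for later films

A *price* is a utility per unit of weight. Given a load $L$, we measure how much weight of tier $k$ can be accommodated at price $\lambda$. A film can earn its utility in its opening slot or over a longer run.

For the first option, call slot $t$ *open* for $(k,\lambda)$ if $d_t\ge\lambda(L_t+w_k)$. Let $\mathrm{Cap}_L(k,\lambda)$ be the sum of $d_t/\lambda$ over the open slots.

For the second, a *$(k,\tau,\Delta)$-seat* is an interval $[s,f]$ of length at most $\Delta$ and demand at least $\tau$, on which $L_t\le w_k2^{s-t}$. Seats are useful only if lighter films have room too, so the definition is recursive.

**Definition 2.** For $k=K,K-1,\dots,0$, a *plan* for $(k,\lambda)$ consists of an integer $\Delta\ge1$ and $N$ disjoint $(k,\lambda w_k,\Delta)$-seats satisfying two conditions. Put $Y_l=4^\Delta M\,U[k+6\Delta,l]$.

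- **(P1)** $N\ge M(1+n[k,k+6\Delta-1])$.
- **(P2) at price $\lambda$:** every $l\le K$ with $Y_l>Nw_k$ has $\mathrm{Room}_L(l,4^\Delta\lambda)\ge Y_l$.

$\mathrm{Room}_L(k,\lambda)$ is the maximum of $\mathrm{Cap}_L(k,\lambda)$ and the numbers $Nw_k$ over all plans. The load $L$ is *$(k,\tau)$-safe* if
$$\mathrm{Room}_L(l,\tau/w_k)\ge M(w_k+U[k,l])\quad\text{for all }k\le l\le K.$$

By backward induction, room does not decrease when the load or the price decreases. Conditions (P1) and (P2) remain true when $N$ increases.

The next lemma shows that intervals suitable for one tier provide room for lighter tiers.

**Lemma 2.** *Let $\tau=\lambda w_k$ and $0<\eta\le c$. Let $0\le y\le\Delta$ be an integer and put $x=w_{k+y}$. Suppose $k,\Delta,N$ satisfy (P1), and satisfy (P2) at price $\eta\lambda$ in $L$. Suppose at least $N/2$ disjoint intervals $[s,f]$ of length at most $\Delta$ have $L_t\le4w_k2^{s-t}$ throughout and $d([s+y,f])\ge\tau/10$. Then:*

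*(a) $\mathrm{Room}_L(l,\eta\tau/(\rho x))\ge2\rho Nx$ for all $\rho\ge1$ and $k+y\le l\le K$.*

*(b) $L$ is $(k+y,\eta\tau)$-safe.*

*Proof.* (a) Keep $\lceil N/2\rceil$ of the intervals, and call $t-s$ the offset of slot $t$. Put $p=\eta\tau/(\rho x)$, $h=l-k$ and $\tau'=pw_l\le c\tau$. If the slots open for $(l,p)$ have total demand at least $N\tau/100$, then $\mathrm{Cap}_L(l,p)\ge2\rho Nx$. Assume they do not, and call the other slots closed.

A closed slot at offset $i\in[y,h+1]$ has demand below $p(4w_{k+i}+w_l)\le6pw_{k+i}$. Such slots total at most $12px<\tau/100$ per interval. All slots at offsets at least $y$ total at least $N\tau/20$. Hence the closed slots at offsets at least $h+2$ total at least $3N\tau/100$. In particular, $\Delta\ge h+3$.

At these offsets $i$ we have $L_t\le w_l2^{h+2-i}$. So every subinterval there meets the load condition of a seat for tier $l$, and every closed slot has demand below $2\tau'$.

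Cut these parts greedily into pieces whose closed slots have total demand in $[\tau',3\tau')$, losing less than $\tau'$ per interval. Discard the pieces longer than $\Delta'=\lfloor\Delta/2\rfloor$, of which there is at most one per interval. We obtain
$$N'\ge\frac{N\tau}{100\tau'}-2N\ge\frac{N\tau}{200\tau'}$$
disjoint $(l,\tau',\Delta')$-seats. Thus $N'w_l\ge2\rho Nx$ and $N'\ge2N$.

We check that they form a plan for $(l,p)$. Condition (P1) holds because $l+6\Delta'\le k+4\Delta$. For (P2), suppose $Y'_j=4^{\Delta'}MU[l+6\Delta',j]>N'w_l$. Tiers before $k+6\Delta$ contribute at most $Nw_l<Y'_j/2$ to it. Therefore
$$Y_j\ge2^{\Delta-1}Y'_j>2^\Delta Nw_l\ge Nw_k.$$
The hypothesis gives $\mathrm{Room}_L(j,4^\Delta\eta\lambda)\ge Y_j\ge Y'_j$. This suffices, since $4^{\Delta'}p\le4^\Delta\eta\lambda$.

(b) By (P1), $M(x+U[k+y,l])\le Nx+4^{-\Delta}Y_l$. If the second term is at most $Nx$, apply (a). Otherwise $Y_l>Nw_k$, and (P2) gives room $Y_l\ge2\cdot4^{-\Delta}Y_l$ at price $4^\Delta\eta\lambda\ge\eta\tau/x$. ∎

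Room also survives the addition of films. A *copy* is a weight together with a release slot $g$. If $v_e$ is its attraction at slot $e$, its *cost* for $(w,\lambda)$ is
$$\min_{e\ge g}\big(2w+2v_e+d([g,e-1])/\lambda\big).$$
The cost does not increase when $w$ falls or $\lambda$ rises. A copy of weight $v$ costs at most $2w+2v$.

When a tier $k$ is fixed, added copies *spoil* an interval starting at $s$ if they add more than $w_k2^{s-t}$ to the load of one of its slots $t$.

**Lemma 3.** *(a) Among disjoint intervals, $q$ copies of weight at most $w_k$ spoil at most $2q$.*

*(b) Let $L'$ be at most $L$ plus the attraction of copies whose total cost for $(w_k,\lambda)$ is $\Gamma$. If $2\Gamma\le Q\le\mathrm{Room}_L(k,\lambda)$, then $\mathrm{Room}_{L'}(k,c\lambda/\rho)\ge\rho Q$ for all $\rho\ge1$.*

*Proof.* For each copy, take $e=g$ in (a) and the minimizing $e$ in (b). An interval that meets no $[g,e]$ is spoiled only if the added load at its first slot exceeds $w_k$. A copy's attraction after $e$ sums to at most $v_e$. So at most $\sum v_e/w_k$ such intervals are spoiled, which proves (a).

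For (b), use backward induction on $k$. First suppose $\mathrm{Cap}_L(k,\lambda)\ge Q$. An open slot stays open at price $\lambda/2$ unless it receives added load above $d_t/\lambda$. The sum of $d_t/\lambda$ over slots that do is at most $\sum\big(d([g,e-1])/\lambda+2v_e\big)\le Q/2$. Hence $\mathrm{Cap}_{L'}(k,c\lambda/\rho)\ge\rho Q/(2c)$.

Otherwise there is a plan with $Nw_k\ge Q$. Each $[g,e]$ meets at most $2+d([g,e-1])/(\lambda w_k)$ of its seats, so at most $\Gamma/w_k\le N/2$ seats are spoiled. Whenever $Y_l>Nw_k$ we have $Y_l\ge2\Gamma$. By induction, (P2) therefore holds in $L'$ at price $c\lambda$. Apply Lemma 2(a) with $\eta=c$, $y=0$ and $l=k$. ∎

We also use part (b) with no added copies, to exchange price for room.

### 4.3 The construction

**Rounds and phases.** Round $k=0,1,2,\dots$ places tier $k$. Consecutive rounds form *phases*. Consider a phase beginning in round $k_0$ with load $L^0$, and put $W=w_{k_0}$.

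The *target* $\tau$ of the phase is the largest power of two for which $L^0$ is $(k_0,\tau)$-safe. It exists because Cap tends to infinity as the price tends to zero, while safety fails once $\tau$ exceeds the total demand.

A new phase begins at the first later round $k$ whose initial load is not $(k,\tau)$-safe. Targets therefore at least halve from phase to phase. Safety is vacuous for $k>K$, so the last phase has infinitely many rounds. Only finitely many rounds do anything.

**Groups.** Call a slot *plain* if $L^0_t\le W$ and $d_t\le2C_1\tau$. No film of an earlier phase is released in a plain slot, since such films weigh more than $W$.

Cut each maximal run of plain slots, from left to right, into *groups*. A group has three consecutive parts:

- $A$ consists of $H$ successive shortest blocks of demand at least $2\tau/c$, followed by any slots of zero demand.
- $G=[g,e]$ is the shortest next interval of demand at least $\varepsilon\tau$. Thus $d_g>0$ and $d([g,e-1])<\varepsilon\tau$.
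- $B$ consists of $M$ successive shortest blocks of demand at least $\tau$.

Collect the groups of a run into successive *quartets* of four, discarding an incomplete quartet at the end. Each quartet, and each discarded end, has demand $O(\tau)$. Number the groups of the phase in nondecreasing order of $|A|$.

**Owners.** Each film is *placed* once, and may later be *moved* once, during its own phase. A film placed at slot $s$ of a group starting at $\sigma$ is *high* if its weight exceeds $W2^{\sigma-s}$.

A film is *pinned* if it is the 4th, 8th, 12th, … film of the phase placed in its slot, or the fourth high film placed in its quartet. Pinned films never move. Among the first $q$ films of a phase, at most $q/2$ are pinned.

The $j$-th unpinned film of the phase *owns* group $j$, if both exist. The group is *due* in round $k$ if its owner, released at $g$, would have attraction $w_k$ at $e$. It is then *clean* if, since the phase began, no film has been placed in $B$ and the load at $e$ has never exceeded $w_k$.

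**Round $k$.** Put $w=w_k$ and $\lambda=\tau/w$.

*Step 1.* While tier $k$ has an unplaced film and $\max_t d_tw/(L_t+w)\ge\varepsilon\tau$, place a film in a maximizing slot.

*Step 2.* Suppose films of tier $k$ remain. Step 1 added total load at most $2n_kw$. So $\mathrm{Cap}(k,\lambda)\le2n_kw$ at the start of the round, as otherwise some slot would still offer $\tau/2$. By safety, the load at the start of the round has a plan for $(k,\lambda)$. Keep its $\Delta$, and choose a *largest* family of disjoint $(k,\tau,\Delta)$-seats in that load. This is the *plan of round $k$*, with $N$ seats.

Step 1 spoiled at most $2N/M$ seats. Every other seat has load at most $2w$, so each of its slots has demand below $3\varepsilon\tau$. Shorten such a seat to demand in $[\tau,2\tau]$. It then meets at most one part $G$, in demand at most $4\varepsilon\tau$. It therefore contains an interval $J$ of demand at least $\tau/3$ that meets no $G$.

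Split $J$ into three consecutive parts, the first two being shortest with demand at least $\tau/10$. The third also has demand at least $\tau/10$. Let $\delta(J)$ be the total length of the first two parts. Give the remaining films distinct intervals $J$ with the smallest values $\delta(J)$, and let $\delta\le\Delta$ be the largest value used.

If $[b,f]$ is the middle part of a film's interval, place the film at the last $s\in[b,f]$ with $d_s>d([b,s-1])$. Call $[s,f]$ its *claim*. Then
$$d([s,f])\ge\tau/20,\qquad d([s,t-1])\ge d_t/2\quad(s<t\le f).\tag{3}$$
Before this placement, the load on $J$ is below $w$ from its third slot on. Hence:

$(*)$ At this moment, no other film is released in the claim, or in an interval of demand at least $\tau/20$ immediately before it.

*Step 3.* Go through the groups due in round $k$. Before each one, end the round if the load is not $(k+1,\tau)$-safe. Skip the group if it is not clean or has been dropped.

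Otherwise, test the load that would result from moving its owner to $g$. Consider each plan of a round $k'$ of this phase whose $\Delta$ is smaller than the group's length and satisfies $k<k'+\Delta$. The plan *passes* if its condition (P2) holds in the tested load at price $c^2\tau/w_{k'}$.

If all these plans pass, make the move and call the group *used*. If a plan fails, make no move and *drop* all unused groups longer than its $\Delta$.

## 5 Analysis of the Schedule

Let $\tau_k$ be the target in round $k$, and let $L^*$ be the final load. The load at the start of round $k$ is $(k,\tau_k)$-safe. From the start of a phase on, the load is always at least that phase's $L^0$. All releases are in slots of positive demand.

### 5.1 Utilities

**Lemma 4.** *If round $k$ has a plan with parameters $\Delta,N$, then its phase uses at most $N/M$ groups of length at most $\Delta$ from round $k$ on.*

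*Proof.* Such a group is clean when used. At the start of round $k$, its load at $e$ was therefore at most $w_k$, and no film was released in $B$. So $B$ contained $M$ disjoint $(k,\tau,\Delta)$-seats. Now use the maximality of $N$. ∎

**Lemma 5.** *(a) $\tau_l/w_l\ge c\,\tau_k/w_k$ for all $l\ge k$.*

*(b) If Step 2 occurs in round $k$, then $\tau_{k+\delta}\ge c^3\tau_k$.*

*Proof.* (a) The ratio $\tau_l/w_l$ increases within a phase. So we may assume that $k$ ends a phase and $l$ begins a later one.

The last successful safety check in the phase of $k$ was for $(h,\tau_k)$, with $h\in\{k,k+1\}$. From then until round $l$, the additions are at most two copies of each film in tiers $h,\dots,l-1$, and at most one move in round $k$. For $l\le j\le K$, their cost for $(w_j,\tau_k/w_h)$ is at most
$$8U[h,j]+7w_h\le M(w_h+U[h,j])/2.$$
By Lemma 3(b), the load at the start of round $l$ is $(l,c\tau_kw_l/w_h)$-safe. This gives (a).

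(b) Use the notation of round $k$, and fix $1\le y\le\delta$. It suffices to show that the load $L'$ at the start of round $k+y$ is $(k+y,c^3\tau)$-safe. We verify the hypotheses of Lemma 2.

Let $\mathcal F$ consist of the copies added in rounds $k,\dots,k+y-1$ by placements, or by moves of later phases. By (P1), $|\mathcal F|\le2N/M$, and each copy has weight at most $w$.

After Step 1, an interval $J$ starting at $\sigma$ had load at most $2w2^{\sigma-t}$. Later moves of the present phase have parts $G$ disjoint from $J$, and attraction at most $w$ at distinct slots $e$. Together they add at most $w2^{\sigma-t}$ on $J$.

There are at least $N-2N/M$ intervals $J$. At most $N/M$ were given to films, and $\mathcal F$ spoils at most $4N/M$. So at least $N/2$ unassigned intervals satisfy $L'_t\le4w2^{\sigma-t}$. Each has $\delta(J)\ge\delta\ge y$, and hence demand at least $\tau/10$ after its first $y$ slots.

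Condition (P2) at price $c^2\lambda$ held at the start of round $k$. By the test, it also held just after every move of this phase in rounds $k,\dots,k+y-1$ into a group longer than $\Delta$. After the last of these moments, the only additions are copies in $\mathcal F$ and, by Lemma 4, at most $N/M$ moves. Their total cost for $(w,c^2\lambda)$ is at most
$$4w\cdot2N/M+5w\cdot N/M\le Nw/2.$$
By Lemma 3(b), (P2) holds in $L'$ at price $c^3\lambda$. Apply Lemma 2(b) with $\eta=c^3$. ∎

**Lemma 6.** *(a) While a film of tier $k$ stays at the slot $s$ where it was placed, $L_s=O(w_k(1+d_s/\tau_k))$. The constant does not depend on $H$.*

*(b) Every film of tier $k$ has final utility $\Omega(\tau_k)$.*

*Proof.* We first show that, at any time, the films of tiers $\ge k$ put load
$$O\big(w_k(1+d_t/\tau_k)\big)\tag{4}$$
on each slot $t$ with $d_t>0$. Consider those currently released at a slot $s$.

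- Those placed by Step 1 weigh at most $d_sw_k/(\varepsilon c\tau_k)$ in total. This follows from the rule that placed the last of them and Lemma 5(a).
- At most one was placed by Step 2, by $(*)$.
- At most one per phase was moved there, so these weigh at most $2w_k$ in total.

Multiplying by $2^{s-t}$, summing over $s\le t$ and using (2) gives (4).

Films of tiers $<k$ that move in round $k$ or later belong to the phase of $k$. They have attraction at most $w_k$ at distinct slots $e$. So they add at most $2w_k$ to any slot outside their intervals $[g,e-1]$. No film of that phase is placed in such an interval.

The bound in (a) holds at the moment of placement, by the rules of Steps 1 and 2. The two estimates above show that it continues to hold. For (b), there are three cases.

*The film stays where Step 1 placed it.* Then $d_s\ge\varepsilon\tau_k$. By (a), it earns $\Omega(\tau_k)$ in slot $s$.

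*The film is moved in round $l$.* Then $\tau_l=\tau_k$. Let $x_t\ge w_l$ be its attraction on $G$. By cleanliness, the load on $G$ before the move was at most $x_t$. The two estimates, applied to round $l$, give $L^*_t=O(x_t(1+d_t/\tau_k))$ on the slots of $G$ with positive demand. The film therefore earns $\Omega\big(\sum_{t\in G}\min\{d_t,\tau_k\}\big)=\Omega(\tau_k)$.

*The film stays where Step 2 placed it.* Let $[s,f]$ be its claim. Let $s'$ be the first slot in $(s,f]$ where the final schedule releases a film of tier at most $k+\delta$, or $f+1$ if there is none.

We show that $d([s,s'-1])=\Omega(\tau_k)$. If $s'=f+1$, use (3). Otherwise the film at $s'$ arrived after round $k$, in a phase whose target $\tau'$ is at least $c^3\tau_k$ by Lemma 5(b).

- If it came by Step 1, then $d_{s'}\ge\varepsilon\tau'$, and (3) applies.
- If it came by Step 2, apply $(*)$ to its placement.
- If it was moved, this happened in a later phase, because the claim avoids the parts $G$ of its own phase. Its part $A$ is plain and so lies strictly between $s$ and $s'$.

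Now take $t\in[s,s'-1]$ with $d_t>0$. Recall that all slots of the claim have demand below $\tau_k$. By (a), films released by slot $s$ contribute $O(w_k2^{s-t})$ to $L^*_t$. By (4) and Lemma 5(b), the others contribute $O(w_{k+\delta})=O(w_k2^{s-t})$. So the film has a constant share of this demand. ∎

### 5.2 Entry values

Fix a phase with parameters $k_0,W,\tau,L^0$. Let $D\le\infty$ be its number of rounds.

The weights that one phase places in one slot form a nonincreasing sequence, and every fourth film is pinned. Their sum is thus at most four times the pinned weight plus three times the first weight. Sum this over slots and over this and later phases. At all times from round $k_0$ on, we get
$$L_t\le4L^*_t+12W.\tag{5}$$

**Lemma 7.** *Every slot satisfies $d_t\le C_1\tau(1+L^*_t/W)$.*

*Proof.* Suppose $t$ does not, and put $p=C_1\tau/(13W)$. By (5), $d_t\ge p(L_t+W)$ from round $k_0$ on. Let $k_1\ge k_0$ be the first round with $\tau_{k_1}/w_{k_1}\ge p$. In every round $k$ with $k_0\le k<k_1$, slot $t$ offers at least $pw_k>\tau_k$. So Step 1 places all films of those tiers, in slots open at price $p$.

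Fix $k_0\le l\le K$ and put $h=\min\{l,k_1-1\}$. We give three lower bounds on $\mathrm{Room}_{L^0}(l,p)$.

- It is at least $W$, because of slot $t$.
- It is at least $U[k_1,l]$, by safety in round $k_1$ and monotonicity.
- It is at least $U[k_0,h]/10$. Indeed, a slot $s$ in which a film of tiers $k_0,\dots,h$ was placed is open for $(l,p)$ in $L^0$. The pinned films of these tiers at $s$ weigh at most $d_s/p$ in total. The first weights placed there by different phases are distinct powers of two, each at most $d_s/p$. So these tiers placed total weight at most $(4+6)d_s/p$ there.

Hence $\mathrm{Room}_{L^0}(l,p)\ge(W+U[k_0,l])/12$. Apply Lemma 3(b) with $\rho=12M$. Since $cp/(12M)=2\tau/W$, the load $L^0$ is $(k_0,2\tau)$-safe. This contradicts the choice of $\tau$. ∎

**Lemma 8.** *A group with $|A|\le D$ has an owner of weight at least $W2^{-|A|/2}$.*

*Proof.* Let it be group $j$. Put $\Delta=\lfloor|A|/12\rfloor\ge9$ and $\lambda=\tau/W$. In each of the first $j$ groups, fewer than 12 of the $H$ blocks are longer than $\Delta$. So $L^0$ has $N=j(H-12)\ge3Mj$ disjoint $(k_0,2\tau/c,\Delta)$-seats.

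Round $k_0+6\Delta$ belongs to the phase. Its safety gives $\mathrm{Room}_{L^0}(l,64^\Delta\lambda)\ge4^{-\Delta}Y_l$ for $k_0+6\Delta\le l\le K$. Lemma 3(b) with $\rho=4^\Delta$ then gives $\mathrm{Room}_{L^0}(l,16^\Delta c\lambda)\ge Y_l$. Since $4^\Delta c\ge2$, (P2) holds at price $2\lambda$.

If (P1) also held, Lemma 2(b), with demand $2\tau/c$, $\eta=c$ and $y=0$, would make $L^0$ $(k_0,2\tau)$-safe. So (P1) fails, and tiers $k_0,\dots,k_0+6\Delta-1$ contain at least $2j$ films. At least $j$ of them are unpinned, and $6\Delta\le|A|/2$. ∎

**Lemma 9.** *If the plan of round $k$ fails a test, then round $k+6\Delta$ is not in its phase.*

*Proof.* Put $w=w_k$ and $\lambda=\tau/w$. In the tested load $L^+$, some $l$ has $Y_l>Nw$ and $\mathrm{Room}_{L^+}(l,4^\Delta c^2\lambda)<Y_l$.

Suppose round $k+6\Delta$ is in the phase, with initial load $L^1$. Safety gives $\mathrm{Room}_{L^1}(l,64^\Delta\lambda)\ge4^{-\Delta}Y_l$. By Lemma 3(b) with $\rho=8^\Delta$,
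$$\mathrm{Room}_{L^1}(l,8^\Delta c\lambda)\ge2^\Delta Y_l.$$

The load $L^+$ is at most $L^1$ plus the tested copy and the old positions of the films moved in between. Those films moved into groups of length at most $\Delta$, since longer groups had been dropped. Each therefore weighs at most $2^\Delta w$, and there are at most $N/M$ of them by Lemma 4. The total cost for $(w_l,8^\Delta c\lambda)$ is at most
$$5w+4\cdot2^\Delta wN/M\le2^\Delta Y_l/2.$$
Lemma 3(b) gives $\mathrm{Room}_{L^+}(l,8^\Delta c^2\lambda)\ge Y_l$, a contradiction. ∎

**Lemma 10.** *Let $I$ be an interval starting at $b$, with $|I|\le D$ and $L^*_t\le W2^{b-t}$ on $I$. Then $d(I)=O(\tau)$.*

*Proof.* All slots of $I$ are plain, by Lemma 7. It suffices to show that $I$ contains fewer than seven quartets. Otherwise one of them has only groups of length at most $D/7$. Take any of its four groups, starting at $\sigma$ and of length $\ell$.

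By Lemma 8, the group is due in a round $k$ with $k-k_0<\ell$ and
$$w_k\ge2^{|A|/2}W2^{\sigma-e}\ge2^{H/2}W2^{\sigma-e}.\tag{6}$$
Round $k+1$ is in the phase, so Step 3 reached this group. It was not dropped by the end of its turn, since Lemma 9 would then give $D<7\ell$. It was not used, since its owner at $g$ would violate the bound on $L^*_g$. So it was not clean.

We claim that a high film was placed in the group. A film placed in $B$ by round $k$ is high by (6). Otherwise, the load at $e$ exceeded $w_k$ at some moment of the phase. By (5), the load at $\sigma$ was at most $16W$. So, by (6), some film was then released in $[\sigma,e]$.

Take such a film with the latest release slot $s$, and let $v$ be its weight. It was placed there in this phase, because the group is plain and unused. By Lemma 6(a), $L_s\le C_2v$, where $C_2$ does not depend on $H$. Thus $w_k<C_2v2^{s-e}$. Fix $H$ so that $2^{H/2}\ge C_2$. Then (6) gives $v>W2^{\sigma-s}$, so the film is high.

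The quartet therefore received at least four high films, and the fourth is pinned. At its release slot, it violates the bound on $L^*$. ∎

*Proof of Theorem 1.* Consider an entrant with attraction $x_t=W2^{b-t}$ on an interval $P$ that starts at $b$ and has at most $D$ slots. We show that
$$\sum_{t\in P}d_t\min\{1,x_t/L^*_t\}=O(\tau).\tag{7}$$

If $d_t>2C_1\tau$, Lemma 7 gives $d_t/L^*_t\le2C_1\tau/W$. These slots contribute at most $4C_1\tau$ in total.

For the other slots, let $P_j=\{t\in P:L^*_t\le2^jx_t\}$ for $j\ge0$. This is an initial segment of $P$, because $2^tL^*_t$ is nondecreasing. Lemma 10 applies to $P_j$ after deleting its first $j$ slots. So the slots of $P_j$ with $d_t\le2C_1\tau$ have total demand $O((j+1)\tau)$. Since
$$\min\{1,x_t/L^*_t\}\le\sum_{j\ge0}2^{1-j}\mathbf 1[t\in P_j],$$
summing over $j$ proves (7).

Let film $i$ belong to this phase, so that $\theta_i\le W$. Wherever an entrant of weight $W$ is released, its attraction takes the values $w_{k_0},w_{k_0+1},\dots$ in successive slots. Split its run according to the phases of these rounds, and apply (7) to each part with the parameters of its phase. Targets at least halve from phase to phase, so $E(\theta_i)\le E(W)=O(\tau)$. Lemma 6(b) gives $u_i=\Omega(\tau)$, and Lemma 1 completes the proof. ∎

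## 6 Two Variant Models

### 6.1 Studios own several films

Suppose a studio chooses the dates of all its films and receives the sum of their utilities. An exact equilibrium can fail to exist even in the one-slot model [8].

**Theorem 3.** *For $0<\gamma<1$, the schedule of Theorem 1 is a $(C+1)$-approximate Nash equilibrium for every partition of the films into studios.*

*Proof.* Apply (1) to the films of a studio and use $E(\theta_i)\le Cu_i$. ∎

In particular, the guarantee survives any merger of studios without a change of dates.

### 6.2 Decay is only approximately geometric

A film may have an unusually strong opening, or a second peak driven by word of mouth.

**Theorem 4.** *Let $0<\gamma<1$ and $\beta\ge1$. Suppose the attraction of film $i$ at every age $j\ge0$ lies between $\theta_i\gamma^j$ and $\beta\theta_i\gamma^j$. Then one schedule is a $(1+C\beta^2)$-approximate Nash equilibrium for every partition into studios.*

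*Proof.* Take the schedule of Theorem 1 for the geometric attractions. Under the true attractions, each film's utility falls by a factor at most $\beta$. Its entry value, computed with its own attraction curve, rises by a factor at most $\beta$. The proof of (1) does not use the shape of the curves. ∎

Two questions remain open: whether the best factor for geometric decay is 2, and whether a constant factor is possible when each film has its own decay rate.

## References

[1] P. Belleflamme and D. Paolini. Strategic attractiveness and release decisions for cultural goods. Working paper, 2018.

[2] M. Boppana, R. Hod, M. Mitzenmacher and T. Morgan. Voronoi choice games. arXiv:1604.07084.

[3] X. Deng, H. Gan, N. Li, W. Li and Q. Qi. Equilibrium analysis of customer attraction games. arXiv:2307.07174.

[4] L. E. Dubins and E. H. Spanier. How to cut a cake fairly. *American Mathematical Monthly* 68, 1961.

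[5] L. Einav. Not all rivals look alike: Estimating an equilibrium model of the release date timing game. *Economic Inquiry* 48, 2010.

[6] D. Fotakis, S. Kontogiannis, E. Koutsoupias, M. Mavronicolas and P. Spirakis. The structure and complexity of Nash equilibria for a selfish routing game. *ICALP*, 2002.

[7] R. E. Krider and C. B. Weinberg. Competitive dynamics and the introduction of new products: The motion picture timing game. *Journal of Marketing Research* 35, 1998.

[8] H. Liu, M. Chen, X. Wang and Z. Wang. A game-theoretical approach to analyze film release time. arXiv:1910.13095.

[9] G. Siialov, A. Suzdaltsev and I. Zhukov. Congestion games with resource-dependent weights and weight-scaled payoff functions. arXiv:2612.37137.
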